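# Local equilibrium is enough: finite-sample error bounds for free energies from multiple biased simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transition-based estimators of free energies were designed to require equilibration only inside discrete sets, or bins, and not over the whole configuration space. We prove a finite-sample guarantee of this kind. The only mixing assumption is a Poincaré inequality, with constant $\tau$, inside the bins that were visited. The bin sequence need not be Markovian, and the simulations may remain trapped behind arbitrarily high barriers. For an explicit convex estimator, every free energy difference has error at most of order $\sqrt{\tau DR}$ whenever this quantity is small. Here $R$ is an effective resistance computed from the observed transitions and overlaps. Up to a logarithm, $D$ is the number of visited pairs of a bin and a simulation, plus terms for the initial densities, the work done by changes of bias and the confidence level. Initial densities must be square integrable. The result covers independent simulations, replica exchange with reversible dynamics, and adaptive schemes such as metadynamics that use the past only through histograms and final bins. For biases that are constant on bins and a sufficiently well connected network of counts, we obtain a corresponding bound for the maximum likelihood estimator of Wu and Noé. Lower bounds show that none of the factors $\tau$, $D$ and $R$ can be removed in general.

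## 1. Introduction

Free energies of metastable systems are commonly computed by running several simulations under different bias potentials and combining their output. The weighted histogram analysis method (WHAM) [2] and its binless form MBAR [3] treat each simulation as a sample from its entire equilibrium distribution. If a simulation is trapped behind a barrier that its bias does not remove, these methods can be wrong for a time exponential in the barrier height.

Wu and Noé [1] proposed to estimate free energies from the transitions between bins. Their transition-matrix method (TMU) was followed by dTRAM [4], TRAM [5] and DHAMed [6]. The premise of this family is that equilibration inside the bins can replace global equilibration. The theorems of [1] do not establish this premise, because they let the length of each simulation tend to infinity, so that global equilibrium is reached after all. Later work takes local equilibrium as a model for the data. Actual trajectories do not follow this model exactly. They enter a bin through its boundary, and the resulting distribution inside the bin is a known source of error [7, 8].

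The error estimates that we know of do not close this gap. The analysis of MBAR for correlated data in [9] is asymptotic, and the finite-sample bounds of [10] concern independent draws. Lee, Santana-Gijzen and Weare [11] give nonasymptotic guarantees for umbrella sampling under a log-Sobolev inequality on the fibers of an order parameter, using independent and nearly equilibrated samples in every window. The standard concentration inequalities [12] and empirical confidence intervals [13] for Markov chains become informative only after the global relaxation time. Results on conditional mixing and local stationarity [14, 15] do avoid this time scale. They describe the law of the chain inside a metastable set, and do not recover the relative weights of different sets from trajectories.

In this paper we assume only that the dynamics relaxes within $\tau$ steps inside each visited bin, in the sense of a Poincaré inequality. For the protocols and initial laws specified in Assumption 2.3, we prove that with high probability

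$$
\min\{1,\ |\text{error of a free energy difference}|\}\le\kappa\sqrt{\tau DR}
$$

holds simultaneously for all differences. The constant $\kappa$ is universal, $R$ is an effective resistance in a network built from the data, and $D$ is defined in (2.2). No global mixing time occurs. The main tool is a Bernstein inequality in which local means and the local relaxation time replace the equilibrium mean and the global relaxation time.

The proof draws on several known ideas: the variational description of empirical measures due to Donsker and Varadhan [16], tilted transition operators [12], and the comparison of distances with Dirichlet forms through a Poincaré inequality [17]. Changes of bias are handled by a work factor, as in Jarzynski's identity [19]. Effective resistances play a similar role in estimation from paired comparisons [18].

Section 2 describes the setting. Section 3 introduces the estimator and states the main bounds. Section 4 treats the TMU estimator and gives lower bounds, and Section 5 contains two examples. The proofs are in the appendices.

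**Nomenclature.** Energies are in thermal units. The letter $\kappa$ denotes a universal positive constant, which may change from line to line. We write $Q(\varphi)=\int\varphi\,dQ$. For a quadratic form $I$ on functions on a finite set, the effective resistance between points $a$ and $b$ is

$$
R(a,b)=1\big/\min\{I(h):h_a-h_b=1\}.
$$

## 2. Background

**Biased simulations.** Let $\mu$ be a probability measure on a measurable space, partitioned into bins $B_1,\dots,B_n$ of positive mass. The unbiased free energies are $V_i=-\log\mu(B_i)$.

Simulation $k$ has a known finite bias $U^k$ with $e^{-U^k}$ integrable. It evolves by an unknown Markov kernel $T^k$ that leaves $\mu^k\propto e^{-U^k}\mu$ invariant. A change of temperature is a special case. Put

$$
\pi_i^k=\mu^k(B_i),\qquad \mu_i^k=\mu^k(\cdot\mid B_i),\qquad
\bar T^k_{ij}=\int T^k(y,B_j)\,\mu_i^k(dy).
$$

The quantities to be estimated are the differences of

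$$
f_i^k=-\log\int_{B_i}e^{-U^k}d\mu .
$$

If the biases are constant on bins, as in [1], then $f_i^k=V_i+U_i^k$.

**Counts and histograms.** Simulation $k$ produces $M_k\ge1$ transitions $(y,y')$. Let $P^k$ be their counting measure and $P^k_s$ the average of $P^k$ and its transpose. Let $\rho^k$ be the marginal of $P_s^k$, which gives weight $1/2$ to each end of each transition. The count matrix and the histogram are

$$
C_{ij}^k=P^k(B_i\times B_j),\qquad S_i^k=\rho^k(B_i).
$$

A pair $(i,k)$ with $S_i^k>0$ is called a *node*. We write $K$ for the number of simulations, $N$ for the number of nodes, and $M=\sum_kM_k$. Note that $K\le N\le2M$.

**Local equilibrium.** The Dirichlet form of simulation $k$ is

$$
\mathcal E^k(g)=\frac12\iint(g(y)-g(y'))^2\,\mu^k(dy)T^k(y,dy').
$$

For a set $J$ of bins, let $\tau^k(J)$ be the least $\tau\ge1$ such that

$$
\sum_{i\in J}\pi_i^k\operatorname{Var}_{\mu_i^k}(g)\le\tau\,\mathcal E^k(g)\tag{2.1}
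$$

for all $g\in L^2(\mu^k)$ that vanish outside these bins. Throughout the paper,

$$
\tau=\max_k\tau^k(\{i:S_i^k>0\}).
$$

Our bounds are void if $\tau=\infty$. Nothing is required of unvisited bins or of the rates of passage between bins.

*Remark 2.1.* Suppose that $T^k$ is reversible and that, for each $i\in J$, the chain which rejects all moves out of $B_i$ has spectral gap at least $1/\tau$. Discarding the moves between bins from $\mathcal E^k$ then gives (2.1). These are the restricted gaps of decomposition theorems [20]. For Metropolis dynamics with biases constant on bins, they do not depend on the bias. If the bins are single points, then $\tau=1$.

*Remark 2.2.* A lag time removes the factor $\tau$. Let $T^k$ be reversible with nonnegative spectrum, and let (2.1) hold with constant $\tau_0$ for the set of all bins. Split $g=g_1+g_2$ into its spectral parts with $1-T^k\le1/s$ and $1-T^k>1/s$. The left side of (2.1) is at most $(\sqrt{\tau_0\mathcal E^k(g_1)}+\|g_2\|)^2$. The Dirichlet form of $(T^k)^s$ is at least $(1-e^{-1})(s\mathcal E^k(g_1)+\|g_2\|^2)$. Hence the chain observed every $s$ steps satisfies (2.1) with constant $2(1+\tau_0/s)$.

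**Assumption 2.3.** The data are generated in one of the following two ways.

*Sequential protocol.* The following steps are repeated finitely many times.

- **Step 1.** Choose $U^k$, $T^k$ and $M_k$.
- **Step 2.** Either continue from the last configuration of simulation $k-1$, or begin a new trajectory from a law $\nu^k$ with $d\nu^k/d\mu^k\in L^2(\mu^k)$.
- **Step 3.** Perform $M_k$ steps of $T^k$.

All choices, including the decision to stop, may depend on the past only through the histograms and final bins of the earlier simulations. The kernels need not be reversible.

*Replica exchange.* The biases are fixed and the kernels $T^k$ are reversible. The state $(y^1,\dots,y^K)$ starts from a law $\nu$ with a square-integrable density with respect to $\bigotimes_k\mu^k$. A fixed schedule applies $T^k$ to the $k$-th coordinate $M_k$ times. It interleaves these steps with arbitrary Markov moves that preserve $\bigotimes_k\mu^k$, such as swaps. Only the steps of $T^k$ count as transitions of simulation $k$.

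Two quantities measure the departure from equilibrium. For a sequential protocol, let $A$ be the product of the norms $\|d\nu^k/d\mu^k\|_{L^2(\mu^k)}$ over all new trajectories. Let $k^+$ be the successor of simulation $k$ on its trajectory, where the successor of the last simulation is taken to be the first. If $y^k_{\rm end}$ is the last configuration of simulation $k$, the *work* is

$$
W=\sum_k(U^{k^+}-U^k)(y^k_{\rm end}).
$$

It is observable, and it vanishes if every simulation begins a new trajectory. For replica exchange, $A$ is the $L^2$ norm of the density of $\nu$, and $W=0$.

For a failure probability $\alpha\in(0,1)$, define

$$
D=N\log\frac{4nM}{N}+\log A+\max\{W,0\}+\log\frac1\alpha .\tag{2.2}
$$

For example, a start from $\mu_i^k$ contributes $\frac12\log(1/\pi_i^k)$ to $\log A$.

The *record* is the list of all histograms and, for a sequential protocol, all final bins. It determines the biases, the kernels, $N$, $M$, $A$ and $\tau$.

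## 3. Estimation from multiple simulations

### 3.1. A convex estimator

For a vector $f'$ indexed by the nodes, put $u_i^k=f_i'^k+\log S_i^k$ and

$$
\mathcal L(f')=\sum_{k,i,j}C_{ij}^k\log\cosh\frac{u_i^k-u_j^k}{2}
+\sum_{(i,k)}\int_{B_i}\Big(\log\sum_le^{u_i^l-U^l(y)}-u_i^k\Big)\rho^k(dy).\tag{3.1}
$$

Here and below, $l$ runs over the simulations that visited bin $i$.

The first sum compares bins within a simulation. It is the objective of DHAMed [6] with symmetrized counts. The second sum compares simulations within a bin. It is the convex objective of MBAR [3, 21], applied to each bin separately. TRAM [5] uses the same two sources of information, but couples them differently.

The function $\mathcal L$ is smooth and convex. Each of its terms is bounded below, and it tends to infinity when the difference between two nodes of one bin or of one simulation does. It therefore has a minimizer $\hat f$.

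For $y\in B_i$, define probability vectors over simulations by

$$
p_l(y)\propto S_i^le^{f_i^l-U^l(y)},\qquad \hat p_l(y)\propto S_i^le^{\hat f_i^l-U^l(y)}.
$$

For a function $h$ on the nodes, let $h_i^\bullet$ be the vector $(h_i^l)_l$. We use two electrical networks, with quadratic forms

$$
\hat I(h)=\sum_{k,i,j}C^k_{ij}(h_i^k-h_j^k)^2+\sum_{(i,k)}\int_{B_i}\operatorname{Var}_{\hat p(y)}(h_i^\bullet)\,\rho^k(dy),
$$

$$
\bar I(h)=\sum_{k,i,j}S_i^k\bar T^k_{ij}(h_i^k-h_j^k)^2+\sum_{(i,k)}S_i^k\int\operatorname{Var}_{p(y)}(h_i^\bullet)\,\mu_i^k(dy).
$$

Only nodes enter the sums. Denote the effective resistances by $\hat R$ and $\bar R$. The first can be computed from the data. The second is the resistance that exact local equilibrium would predict from the histograms.

### 3.2. Convergence analysis

Suppose that each of the $S_i^k$ visits to bin $i$ were a draw from $\mu_i^k$. The expected counting measure of the transitions would then be

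$$
Q^k(dy,dy')=\sum_iS_i^k\,\mu_i^k(dy)T^k(y,dy').
$$

Our first theorem compares the actual transitions with this measure. Let $\bar g^k$ be the function equal to $\sqrt{S_i^k/\pi_i^k}$ on $B_i$.

**Theorem 3.1.** *Let Assumption 2.3 hold. Assign to each possible record a finite nonempty family $\mathcal F$ of tuples $(\varphi^1,\dots,\varphi^K)$ of measurable functions of $(y,y')$ with $|\varphi^k|\le1$. For a sequential protocol, with probability at least $1-\alpha$, every tuple in the family of the observed record satisfies*

$$
\sum_k\Big[P^k(\varphi^k)-Q^k(\varphi^k)-Q^k\big((\varphi^k)^2\big)+\mathcal E^k(\bar g^k)\Big]\le\kappa\tau\big(D+\log|\mathcal F|\big).\tag{3.2}
$$

*For replica exchange the same holds with $P_s^k$ in place of $P^k$.*

*Proof.* See Appendix A.

The choice $\varphi=0$ shows that the ratios $S_i^k/\pi_i^k$ are nearly equal wherever the flux between bins is large. They may still differ by many orders of magnitude across barriers. The estimator (3.1) uses the former fact and is insensitive to the latter.

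**Theorem 3.2.** *Let Assumption 2.3 hold. With probability at least $1-\alpha$, every minimizer $\hat f$ of (3.1) and all nodes $a,b$ satisfy*

$$
\min\Big\{1,\ \big|(\hat f_a-\hat f_b)-(f_a-f_b)\big|\Big\}\le\kappa\sqrt{\tau D\,\min\{\hat R(a,b),\bar R(a,b)\}} .
$$

*Proof.* See Appendix B.

Given an upper bound for $\tau$ and $A$, the theorem yields a computable confidence interval for every pair whose resistance is small enough. Other parts of the network may be poorly sampled or disconnected. The bound with $\bar R$ gives the following sufficient condition for accuracy.

**Corollary 3.3.** *Call two nodes linked at level $q>0$ if they are $(i,k)$ and $(j,k)$ with $\bar T_{ij}^k\ge q$, or if they are $(i,k)$ and $(i,l)$ with $\int\min\{d\mu_i^k,d\mu_i^l\}\ge q$. On the event of Theorem 3.2, suppose that $a$ and $b$ are joined by $\ell$ such links, and that every node on this path has at least $m$ samples. Then*

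$$
\min\Big\{1,\ \big|(\hat f_a-\hat f_b)-(f_a-f_b)\big|\Big\}\le\kappa\,\ell\sqrt{\frac{\tau D}{qm}} .
$$

*Proof.* See Appendix B.

*Remark 3.4.* Averages inside bins are controlled as well. For a given function $|\psi|\le1$, apply Theorem 3.1 to $\pm2^{-j}\psi(y)1_{B_i}(y)$ in one simulation at a time, with $0\le j\le\log_2(2M)$. Optimizing over $j$ shows that the sample mean at node $(i,k)$ differs from $\mu_i^k(\psi)$ by at most $\kappa\sqrt{\tau D/S_i^k}$. Since $V_i=f_i^k-\log\mu_i^k(e^{U^k})$, this also gives the unbiased free energies when the biases have bounded oscillation on each bin.

## 4. Maximum likelihood estimation

In this section the protocol is sequential and the biases are constant on bins. The counts can then be pooled into the form

$$
I_C(h)=\sum_{k,i,j}C_{ij}^k(h_i-h_j)^2
$$

on the visited bins. Let $R_C$ be its effective resistance, and let $R_{\max}$ be the largest value of $R_C$.

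### 4.1. Error analysis

The TMU estimator [1, 4] maximizes $\sum_{k,i,j}C_{ij}^k\log T_{ij}'^k$. The variables are a finite vector $V'$ and, for each $k$, a transition matrix $T'^k$ on the bins visited by simulation $k$ that is reversible with respect to $e^{-V'-U^k}$.

This likelihood is stiff at bins that are left almost at once. We account for them by the observable quantity

$$
M_{\rm fast}=\sum_{(i,k):\ C_{ii}^k<2S_i^k/3}S_i^k .
$$

**Theorem 4.1.** *Consider a sequential protocol as in Assumption 2.3, with biases constant on bins. There is a universal $\kappa$ such that the following holds with probability at least $1-\alpha$, where $\Delta=\kappa(\tau D+M_{\rm fast})$. If $\Delta R_{\max}<1$, then the likelihood has a maximizer, and every maximizer $\tilde V$ satisfies $I_C(\tilde V-V)\le\Delta$. In particular, for all visited bins $a,b$,*

$$
\big|(\tilde V_a-\tilde V_b)-(V_a-V_b)\big|\le\sqrt{\Delta\,R_C(a,b)} .
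$$

*Proof.* See Appendix C.

*Remark 4.2.* If $2S_i^k$ is added to each diagonal count $C_{ii}^k$, the same proof gives the theorem without the term $M_{\rm fast}$.

### 4.2. Lower bounds

Let $R_*$ be the effective resistance of the expected form $\mathbb E\,I_C$. We call two systems *indistinguishable* if the laws of their complete trajectories are within total variation distance $1/2$. If their values of $V_a-V_b$ differ by $\delta$, then under one of them every estimator errs by at least $\delta/2$ with probability at least $1/4$.

**Theorem 4.3.**

1. *Take any system with reversible kernels that hold with probability at least $1/2$, any sequential protocol of bounded total length, and bins $a\ne b$. There is an indistinguishable system, with constants in (2.1) at most twice as large, in which $V_a-V_b$ is changed by $\min\{1,\sqrt{R_*(a,b)}\}/\kappa$.*
2. *For all $M\ge\tau_0\ge1$ there is a single stationary simulation of length $M$ with two bins, $\tau\le\tau_0$ and $R_*=4/M$, which has the following property. An indistinguishable system with $\tau\le2\tau_0$ has $V_1-V_2$ changed by at least $\sqrt{\tau_0R_*}/\kappa$.*
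3. *For every even $K$ there are two systems of $K$ simulations with two bins, $\tau=1$ and $R_*=4/K$, whose data have the same law and whose values of $V_1-V_2$ differ by $\log2$. In both, $D\le\kappa K+\log(1/\alpha)$.*

*Proof.* See Appendix D.

The three parts concern the factors $R$, $\tau$ and $D$, respectively. The last part shows that $D$ must in general grow linearly with the number of simulations, whatever estimator is used. We do not claim that the whole of $D$ is needed for a single difference once all counts are large.

## 5. Examples

### 5.1. Trapped simulations

Take five single-point bins on a line with free energies $(0,H,0,H,0)$, up to a constant. Use Metropolis dynamics that proposes each neighbor with probability $1/8$. The first bias is $-H$ on bin 2, the second is $-H$ on bin 4, and both vanish elsewhere. Start both simulations in bin 3 and run each for $M_0$ steps, where $M_0\to\infty$ and $M_0e^{-H}\to0$.

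With probability tending to one, the first simulation stays in $\{1,2,3\}$ and the second in $\{3,4,5\}$. Their histograms become uniform on these sets. Both biases vanish on bins 1 and 3, so WHAM estimates the population ratio of these bins by the ratio of their pooled counts. Its error in $V_1-V_3$ therefore tends to $\log2$.

On the other hand, $\tau=1$, $A\le5$ and $W=0$. With probability tending to one, $M_{\rm fast}=0$ and $R_{\max}=O(1/M_0)$. Theorem 4.1 with $\alpha=1/M_0$ bounds the error of TMU by $O(\sqrt{\log M_0/M_0})$, with a constant independent of $H$.

### 5.2. Metadynamics

Consider the scheme of [1]. After every $M_0$ steps of a single trajectory, a nonnegative hill of height at most $w$ is added, centered at the current bin. This is a sequential protocol with $N\le nK$ and $W\le Kw$. Consequently

$$
D\le K\big(n\log(4M_0)+w\big)+\log(A/\alpha).
$$

Write the observed resistance between two nodes as $r/(KM_0)$, or likewise $R_C$ between two bins. For fixed $A$ and $\alpha$, the quantity $\sqrt{\tau DR}$ is then of order at most

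$$
\sqrt{\tau r\,\big(n\log(4M_0)+w\big)/M_0},
$$

with no further dependence on $K$. All data are used, and the bias need not have converged. At fixed $M_0$ and $r$ the bound does not tend to zero as $K$ grows.

## 6. Conclusions

For the protocols of Assumption 2.3, relaxation inside the visited bins is the only mixing property needed to estimate free energies. What remains is a question of connectivity, and the effective resistance of the observed network answers it. This gives a finite-sample form of the principle proposed in [1], without a Markov assumption on the bins and without assuming that the samples are exactly in local equilibrium.

The results have limits. A bound for $\tau$ must be supplied from outside the data, and the numerical constants have not been optimized. Each simulation contributes to $D$, so the bounds are not informative for large collections of very short runs. For biases that vary inside bins, we have analyzed the estimator (3.1) and not the TRAM likelihood itself.

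## Appendix A. Proof of Theorem 3.1

Fix a possible record with $\tau<\infty$ and a tuple in its family. All biases, kernels and measures $Q^k$ are then fixed. Put

$$
\varepsilon=\frac1{96\tau},\qquad b_k=\varepsilon\Big[Q^k(\varphi^k)+Q^k\big((\varphi^k)^2\big)-\mathcal E^k(\bar g^k)\Big].
$$

In Parts (1)–(3) we consider one simulation and omit its index where no confusion arises. Norms and inner products refer to $L^2(\mu^k)$. Let $m$ be the histogram prescribed by the record and $J$ its support. Put $X(dy,dy')=\mu^k(dy)T(y,dy')$. Both marginals of $X$ equal $\mu^k$, and $Q=\bar g(y)^2X$.

Call $g$ *admissible* for $r\in[0,\infty)^J$ if $g\ge0$, $g$ vanishes outside the bins in $J$, and $\int_{B_i}g^2d\mu^k=r_i$ for $i\in J$.

**Part (1).** Let $g$ be admissible for $m$. On bin $i$ we have $\bar g_i^2=\mu_i^k(g^2)$, so $\bar g_i\ge\mu_i^k(g)\ge0$. By (2.1),

$$
\|g-\bar g\|^2=2\sum_i\pi_i^k\bar g_i\big(\bar g_i-\mu_i^k(g)\big)\le2\sum_i\pi_i^k\operatorname{Var}_{\mu_i^k}(g)\le2\tau\mathcal E(g).
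$$

Put $v(y,y')=\sqrt{g(y)g(y')}$. Since $|v-g(y)|\le|g(y)-g(y')|$,

$$
H^2:=\iint(v-\bar g(y))^2dX\le4\mathcal E(g)+2\|g-\bar g\|^2\le8\tau\mathcal E(g).\tag{A.1}
$$

The same bound holds with $\bar g(y')$ in place of $\bar g(y)$. The triangle inequality then gives

$$
\mathcal E(\bar g)\le16\tau\mathcal E(g).\tag{A.2}
$$

**Part (2).** Let $G$ be the operator with kernel $e^{\varepsilon\varphi(y,y')}T(y,dy')$, and put $\psi=e^{\varepsilon\varphi}-1$. Then $\psi\le\varepsilon\varphi+\varepsilon^2\varphi^2$ and $|\psi|\le2\varepsilon|\varphi|$.

Expand $v^2=\bar g^2+2\bar g(v-\bar g)+(v-\bar g)^2$, with $\bar g$ evaluated at $y$. The Cauchy–Schwarz inequality yields

$$
\begin{aligned}
\iint\psi v^2dX&\le\varepsilon Q(\varphi)+\varepsilon^2Q(\varphi^2)+4\varepsilon H\sqrt{Q(\varphi^2)}+2\varepsilon H^2\\
&\le\varepsilon Q(\varphi)+\varepsilon Q(\varphi^2)+10\varepsilon H^2 .
\end{aligned}
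$$

Moreover, $\langle g,Gg\rangle=M_k-\mathcal E(g)+\iint\psi v^2dX$. By (A.1) and (A.2), $10\varepsilon H^2+\varepsilon\mathcal E(\bar g)\le\mathcal E(g)$. Therefore

$$
\langle g,Gg\rangle\le M_k+b_k\quad\text{for every }g\text{ admissible for }m.\tag{A.3}
$$

**Part (3).** We now remove the constraint on $g$ by duality. Let $\Lambda(r)$ be the supremum of $\langle g,Gg\rangle$ over the functions admissible for $r$. It is finite, nonnegative and positively homogeneous. It is also concave, because $g=\sqrt{(1-t)g_0^2+tg_1^2}$ satisfies

$$
g(y)g(y')\ge(1-t)g_0(y)g_0(y')+t\,g_1(y)g_1(y').
$$

Let $\theta$ be a supergradient of $\Lambda$ at the interior point $m$. Homogeneity and (A.3) give

$$
\Lambda(r)\le\theta\cdot r\ \text{ for all }r,\qquad\theta\cdot m=\Lambda(m)\le M_k+b_k .
$$

In particular $\theta\ge0$. We may assume $\theta>0$, by adding a small constant and letting it tend to zero in the final estimate.

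Regard $\theta$ as a function that is constant on bins. Define $\tilde G=\theta^{-1/2}G\theta^{-1/2}$, where $\theta^{-1/2}$ is set to zero outside $J$. This operator has a nonnegative kernel, so every complex $g$ satisfies

$$
|\langle g,\tilde Gg\rangle|\le\langle|g|,\tilde G|g|\rangle\le\|g\|^2 .
$$

Berger's power inequality [22] states that the powers of a Hilbert space operator with numerical radius at most 1 also have numerical radius at most 1. Since the norm is at most twice the numerical radius,

$$
\|\tilde G^{M_k}\|\le2.\tag{A.4}
$$

On the event $S=m$, the product of $\sqrt{\theta(y)\theta(y')}$ over all transitions equals

$$
\prod_i\theta_i^{m_i}\le\exp\sum_im_i(\theta_i-1)\le e^{b_k}.\tag{A.5}
$$

Hence, for every $g\ge0$,

$$
\mathbb E_y\Big[e^{\varepsilon P(\varphi)-b_k}\,1_{S=m}\,g(y_{\rm end})\Big]\le(\tilde G^{M_k}g)(y).\tag{A.6}
$$

**Part (4).** Consider a sequential protocol. Let $Z$ be the left side of (3.2) for the fixed record and tuple. Let $E$ be the event that this record occurs. On $E$ the protocol agrees with the nonadaptive protocol that makes the choices prescribed by the record. We claim that

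$$
\mathbb E\big[e^{\varepsilon Z-W/2}1_E\big]\le2^KA.\tag{A.7}
$$

Let $L_k$ denote multiplication by $(d\mu^{k^+}/d\mu^k)^{1/2}$. It is an isometry from $L^2(\mu^{k^+})$ to $L^2(\mu^k)$. The product of these multipliers at the points $y^k_{\rm end}$ is $e^{-W/2}$, because the normalizing constants cancel around each trajectory.

By (A.6) and the Markov property, a trajectory made of simulations $k_0,\dots,k_1$ contributes a factor of at most

$$
\Big\langle\frac{d\nu^{k_0}}{d\mu^{k_0}},\ \tilde G_{k_0}^{M_{k_0}}L_{k_0}\cdots\tilde G_{k_1}^{M_{k_1}}L_{k_1}1\Big\rangle_{L^2(\mu^{k_0})}
$$

to the expectation. Applying (A.4) and multiplying over the trajectories proves (A.7).

**Part (5).** For replica exchange, define $Z$ with $P_s^k$. Replace $\varphi$ in the kernel of $G$ by $\frac12(\varphi(y,y')+\varphi(y',y))$. The measure $X$ is now symmetric. By convexity of the exponential, this replacement does not increase $\langle g,Gg\rangle$ for $g\ge0$. Thus (A.3) and the construction of Part (3) remain valid.

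The operator $\tilde G$ is now self-adjoint, so $\|\tilde G\|\le1$. Acting on one coordinate, it is a contraction of $L^2(\bigotimes_k\mu^k)$. Every Markov move that preserves the product measure is also a contraction. Composing these operators in the order of the schedule and using (A.5) gives $\mathbb E[e^{\varepsilon Z}1_E]\le A$. This implies (A.7).

**Part (6).** It remains to sum over records. Give a pair consisting of a nonzero histogram $m$ and a final bin the weight

$$
\frac1n\prod_{i:m_i>0}\frac1{20nm_i^2}.
$$

The entries of $m$ are multiples of $1/2$, so these weights sum to at most $e^{\pi^2/30}-1<1/2$. Give a record the product $\omega$ of the weights of its simulations, using a dummy final bin for replica exchange. The weights of all records sum to at most 1.

By concavity of the logarithm and $K\le N\le2M$,

$$
K\log2+\log\frac1\omega\le K\log(2n)+N\log(20n)+2N\log\frac MN\le\kappa N\log\frac{4nM}N .
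$$

By (A.7) and Markov's inequality, the probability that $E$ occurs and

$$
\varepsilon Z>\frac W2+K\log2+\log A+\log\frac{|\mathcal F|}{\alpha\omega}
$$

is at most $\alpha\omega/|\mathcal F|$. Summing over tuples and records proves the theorem. ∎

## Appendix B. Proofs of Theorem 3.2 and Corollary 3.3

Let $h$ be a function on the nodes with values in $[0,1]$. For nodes $(i,k)$ and $(j,k)$, let

$$
a_{ij}^k=\log\bar g_i^k-\log\bar g_j^k .
$$

This is the argument of $\log\cosh$ in (3.1) at the true vector $f$. For $y\in B_i$ and $y'\in B_j$ define

$$
\begin{aligned}
d^k(y,y')&=\min\{1,|a_{ij}^k|\},\\
\xi_h^k(y)&=h_i^k-\sum_lp_l(y)h_i^l,\\
s_h^k(y,y')&=(h_i^k-h_j^k)^2+\operatorname{Var}_{p(y)}(h_i^\bullet).
\end{aligned}
$$

Terms that involve a pair which is not a node are set to zero. We abbreviate $\sum_kQ^k(\varphi^k)$ by $Q(\varphi)$, and likewise for $P$ and $P_s$. Thus $Q(s_h)=\bar I(h)$.

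**Lemma B.1.** *Under Assumption 2.3, with probability at least $1-\alpha$, every $h$ with values in $[0,1]$ satisfies*

$$
P_s\Big(\xi_h+6d^2-\frac{s_h}{200}\Big)+\frac{\bar I(h)}{400}\le\kappa\tau D.\tag{B.1}
$$

*Proof.* Put $\sigma_i=\sum_lS_i^l\mu_i^l$. By the definition of $p$, we have $S_i^k\mu_i^k=p_k\sigma_i$. It follows that

$$
Q(\xi_h)=0,\qquad Q(\xi_h^2)=\sum_i\int\operatorname{Var}_{p(y)}(h_i^\bullet)\,d\sigma_i\le\bar I(h).
$$

For $x,x'>0$ we have $x\min\{1,|\log(x/x')|\}\le|x-x'|/(1-e^{-1})$. Hence

$$
Q(d^2)\le6\sum_k\mathcal E^k(\bar g^k).\tag{B.2}
$$

Let $\chi_h=\xi_h+6d^2-s_h/200$. Since $d\le1$ and $s_h\le5/4$,

$$
Q(\chi_h)=6Q(d^2)-\frac{\bar I(h)}{200},\qquad Q(\chi_h^2)\le4\bar I(h)+108Q(d^2).
$$

Let $\mathcal F$ consist of the zero tuple and of the tuples $\chi_h/1600$, where $h$ runs over the grid of spacing $1/\lceil M/N\rceil$ in $[0,1]^N$. This family is determined by the record, and $\log|\mathcal F|\le\kappa D$.

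Apply Theorem 3.1. The zero tuple and (B.2) give $Q(d^2)\le\kappa\tau D$. The other tuples then give

$$
P(\chi_h)\le Q(\chi_h)+\frac{Q(\chi_h^2)}{1600}+\kappa\tau D\le-\frac{\bar I(h)}{400}+\kappa\tau D,
$$

with $P_s$ on the left in the case of replica exchange.

For a sequential protocol, $\chi_h$ is the sum of a symmetric function and a bounded function of $y$ alone. The difference between $P(\chi_h)$ and $P_s(\chi_h)$ telescopes along each simulation and is at most $\kappa K$. This proves (B.1) on the grid.

Finally, $P_s$ and $Q$ have total mass $M$. The left side of (B.1) is therefore Lipschitz in $h$ with constant $\kappa M$ in the maximum norm. Rounding $h$ to the grid changes it by at most $\kappa N\le\kappa D$. ∎

We now work on the event of the lemma.

**Part (1).** For all real $a$ and $|b|\le1/2$,

$$
\log\cosh(a+b)-\log\cosh a\ge\frac{b^2}{25}-6\min\{1,a^2\}.\tag{B.3}
$$

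If $|a|\ge1$, the left side is at least $-1/2$. If $|a|<1$, the second derivative of $\log\cosh$ exceeds $0.18$ between $a$ and $a+b$. The left side is then at least $0.09b^2-|ab|\ge0.04b^2-5a^2$.

**Part (2).** Let $z=\hat f-f$, and take nodes $a,b$ with $z_a\ge z_b$. Define

$$
h=\min\{1,\max\{0,z-z_b\}\}.
$$

Both $h$ and $z-h$ are nondecreasing functions of $z$. The derivative of $\mathcal L$ at $\hat f$ in the direction $h$ vanishes:

$$
\begin{aligned}
0={}&\sum_{k,i,j}C_{ij}^k\tanh\Big(a_{ij}^k+\frac{z_i^k-z_j^k}2\Big)\frac{h_i^k-h_j^k}2\\
&+\sum_{(i,k)}\int_{B_i}\big(\mathbb E_{\hat p}h_i^\bullet-\mathbb E_ph_i^\bullet-\xi_h^k\big)\,d\rho^k .
\end{aligned}\tag{B.4}
$$

In the first sum put $\beta=(h_i^k-h_j^k)/2$. When $\beta\ne0$, the number $(z_i^k-z_j^k)/2$ has the same sign and at least the same magnitude. By monotonicity of $\tanh$, convexity of $\log\cosh$ and (B.3), the factor multiplying $C_{ij}^k$ is at least

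$$
\beta\tanh(a_{ij}^k+\beta)\ge\frac{(h_i^k-h_j^k)^2}{100}-6\min\{1,(a_{ij}^k)^2\}.
$$

**Part (3).** For the second sum, fix $y\in B_i$ and omit the bin index. Then $\hat p\propto pe^z$. Let $p_t\propto pe^{th}$ for $0\le t\le1$. Since $p_t\ge p/e$,

$$
\mathbb E_{p_1}h-\mathbb E_ph=\int_0^1\operatorname{Var}_{p_t}(h)\,dt\ge e^{-1}\operatorname{Var}_p(h).
$$

The further tilt from $p_1$ to $\hat p$ by $e^{z-h}$ cannot decrease the mean of $h$, because both $e^{z-h}$ and $h$ are nondecreasing functions of $z$. Performing the two tilts in the opposite order gives the same lower bound with $\operatorname{Var}_{\hat p}(h)$. Averaging the two bounds,

$$
\mathbb E_{\hat p}h-\mathbb E_ph\ge\frac1{2e}\big(\operatorname{Var}_p(h)+\operatorname{Var}_{\hat p}(h)\big).
$$

**Part (4).** Substitution in (B.4) yields

$$
P_s\Big(\frac{s_h}{100}-6d^2-\xi_h\Big)+\frac1{2e}\sum_{(i,k)}\int_{B_i}\operatorname{Var}_{\hat p}(h_i^\bullet)\,d\rho^k\le0 .
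$$

Adding (B.1), we obtain $\hat I(h)+\bar I(h)\le\kappa\tau D$. Since $h_a-h_b=\min\{1,z_a-z_b\}$, the definition of effective resistance proves Theorem 3.2. ∎

**Part (5).** We turn to Corollary 3.3. Let $h$ now be any function on the nodes. A link between $(i,k)$ and $(j,k)$ gives $\bar I(h)\ge mq(h_i^k-h_j^k)^2$.

For a link between $(i,k)$ and $(i,l)$, we use

$$
\operatorname{Var}_p(h_i^\bullet)\ge\tfrac12\min\{p_k,p_l\}(h_i^k-h_i^l)^2 .
$$

Integration against $\sigma_i$ gives $\bar I(h)\ge\frac12mq(h_i^k-h_i^l)^2$.

Summing the increments of $h$ along the path shows that $\bar R(a,b)\le2\ell^2/(mq)$. The corollary follows from Theorem 3.2. ∎

## Appendix C. Proof of Theorem 4.1

**Part (1).** Fix a simulation and a candidate $V'$, and omit the index $k$. Put

$$
F=V'+U,\qquad u_i=F_i+\log S_i,\qquad t_{ij}=\tanh\frac{u_i-u_j}2,\qquad\Sigma=\frac{C+C^{\mathrm T}}2 .
$$

The row sums of $\Sigma$ are the $S_i$. If $T'$ is reversible with respect to $e^{-F}$, telescoping along the bin sequence gives

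$$
\sum_{i,j}C_{ij}\log T'_{ij}=\sum_{i,j}\Sigma_{ij}\log T'_{ij}+\tfrac12(F_{\rm start}-F_{\rm end}).
$$

Up to this linear term and a constant, the negative profile log-likelihood is therefore

$$
\Gamma(V')=\min_{T'}\sum_{i,j}\Sigma_{ij}\log\frac{\Sigma_{ij}}{S_iT'_{ij}} .
$$

The function $\Gamma$ is convex (compare [23]). To see this, use the variables $\log T'_{ij}$ with $\Sigma_{ij}>0$. The objective is affine, and the detailed balance constraints are linear jointly with $V'$. The row constraints can be relaxed to the convex constraints $\sum_jT'_{ij}\le1$, since any slack can be placed on the diagonal.

**Part (2).** Let $\Phi(V')=\sum_{i,j}C_{ij}\log\cosh((u_i-u_j)/2)$. We show that

$$
\Phi\le\Gamma\le\Phi+\sum_{i,j}C_{ij}t_{ij}^2+3M^k_{\rm fast},\tag{C.1}
$$

where $M^k_{\rm fast}$ is the contribution of this simulation to $M_{\rm fast}$.

Define $T^\circ_{ij}=\Sigma_{ij}(1+t_{ij})/S_i$. The matrix $e^{-F_i}T^\circ_{ij}=2\Sigma_{ij}/(e^{u_i}+e^{u_j})$ is symmetric. Also $\Phi=-\sum\Sigma_{ij}\log(1+t_{ij})$. Thus

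$$
\Gamma=\Phi+\min_{T'}\sum_{i,j}\Sigma_{ij}\log\frac{T^\circ_{ij}}{T'_{ij}} .
$$

For feasible $T'$, detailed balance gives

$$
\sum_{\Sigma_{ij}>0}\Sigma_{ij}\frac{T'_{ij}}{T^\circ_{ij}}\le\sum_{i,j}e^{-F_i}T'_{ij}\frac{e^{u_i}+e^{u_j}}2=\sum_iS_i=\sum_{i,j}\Sigma_{ij}.
$$

The inequality $\log x\ge1-1/x$ now proves the lower bound in (C.1).

For the upper bound, call a bin *fast* if $C_{ii}<2S_i/3$. For $i\ne j$, set $T'_{ij}=T^\circ_{ij}/2$ if $i$ or $j$ is fast, and $T'_{ij}=T^\circ_{ij}$ otherwise. Complete the rows on the diagonal. The off-diagonal terms contribute at most $2M^k_{\rm fast}\log2$.

In a fast row, $T'_{ii}\ge T^\circ_{ii}$, so the diagonal term is nonpositive.

In any other row, $T'_{ii}\ge T^\circ_{ii}-\beta_i$, where $\beta_i=\sum_j\Sigma_{ij}t_{ij}/S_i$ and $|\beta_i|\le1/3\le T^\circ_{ii}/2$. In particular, $T'$ is feasible. Using $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and then the Cauchy–Schwarz inequality, we find

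$$
\Sigma_{ii}\log\frac{T^\circ_{ii}}{T'_{ii}}\le S_i\beta_i+\tfrac32S_i\beta_i^2\le S_i\beta_i+\tfrac12\sum_j\Sigma_{ij}t_{ij}^2 .
$$

By antisymmetry of $t_{ij}$, the sum of $S_i\beta_i$ over all rows is zero. Its sum over the rows that are not fast is therefore at most $M^k_{\rm fast}$. This proves (C.1).

**Part (3).** Let $\mathcal N$ be the negative profile log-likelihood of all simulations. It is convex and invariant under adding constants.

Let $h$ be a function on the visited bins with oscillation at most 1. Apply the lower bound in (C.1) at $V+h$ and the upper bound at $V$, where $|t_{ij}|\le\min\{1,|a_{ij}^k|\}$. Together with (B.3), this gives

$$
\mathcal N(V+h)-\mathcal N(V)\ge\frac{I_C(h)}{100}-7P_s(d^2)-3M_{\rm fast}-\frac K2 .
$$

Lemma B.1 at $h=0$ gives $P_s(d^2)\le\kappa\tau D$. For a suitable constant in the definition of $\Delta$, it follows that

$$
\mathcal N(V+h)-\mathcal N(V)\ge\frac{I_C(h)-\Delta}{100}.\tag{C.2}
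$$

If $h$ has oscillation exactly 1, then $I_C(h)\ge1/R_{\max}>\Delta$, so the right side is positive. By convexity, $\mathcal N$ attains its minimum, and $\tilde V-V$ has oscillation less than 1 for every minimizer $\tilde V$. Applying (C.2) to $h=\tilde V-V$ gives $I_C(\tilde V-V)\le\Delta$. ∎

## Appendix D. Proof of Theorem 4.3

**Part (1).** Let $0<\delta\le1/2$. Choose a function $h$ on the bins with values in $[0,\delta]$ such that $h_a-h_b=\delta$ and $\mathbb E\,I_C(h)=\delta^2/R_*(a,b)$.

Replace $\mu$ by a multiple of $e^{-h}\mu$. Multiply the probability of every move from $B_i$ to $B_j$, for $i\ne j$, by $e^{(h_i-h_j)/2}$, and adjust the holding probability. Keep the biases and the initial laws. The new kernels are reversible with respect to the new biased measures, and they hold with probability at least $1/3$. The constants in (2.1) change by a factor of at most $e^\delta<2$.

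The relative entropy between the old and new transition laws at $y\in B_i$ is at most their $\chi^2$ divergence. This is at most

$$
\kappa\sum_jT^k(y,B_j)(h_i-h_j)^2 .
$$

By the chain rule, the relative entropy between the laws of all trajectories is at most $\kappa\delta^2/R_*(a,b)$. Choose $\delta$ to be a small multiple of $\min\{1,\sqrt{R_*(a,b)}\}$ and apply Pinsker's inequality.

**Part (2).** Take four points with the uniform measure, no bias, and bins $\{1,2\}$ and $\{3,4\}$. Let

$$
T_{12}=T_{21}=T_{34}=T_{43}=\frac1{2\tau_0},\qquad T_{23}=T_{32}=\frac12,
$$

with the remaining mass on the diagonal.

The left side of (2.1) equals $\frac18[(g_1-g_2)^2+(g_3-g_4)^2]$, which is at most $\tau_0\mathcal E(g)$. The expected number of crossings between the bins is $M/4$, so $R_*=4/M$.

Multiply $T_{12}$ by $1+\delta$, where $0<\delta\le1/2$, and keep the initial law. The equilibrium weight of point 1 is divided by $1+\delta$. Thus $V_1-V_2$ changes by at least $\delta/\kappa$, and the constant in (2.1) is at most $2\tau_0$. The relative entropy between the path laws is at most $\kappa M\delta^2/\tau_0$. Choose $\delta$ to be a small multiple of $\sqrt{\tau_0/M}$.

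**Part (3).** Take two single-point bins, no bias, and $K$ simulations of one step each. Start half of them in each bin.

In the first system the two bins have equal mass, and $T^k_{12}=T^k_{21}=1/4$ for every $k$.

In the second system bin 2 has twice the mass of bin 1. Simulations started in bin 1 have $(T^k_{12},T^k_{21})=(1/4,1/8)$. Those started in bin 2 have $(T^k_{12},T^k_{21})=(1/2,1/4)$.

All these kernels are reversible. In both systems each simulation changes bin with probability $1/4$, so the laws of the data agree and $R_*=4/K$. Finally $M=K$, $K\le N\le2K$, $A\le3^{K/2}$ and $W=0$, which gives the bound for $D$. ∎
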